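\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}

\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Linearizing generalized entropy calibration\\ by an exact regression identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference with generalized entropy calibration rests on a theorem of Kwon, Kim and Qiu, which says that the calibration estimator is asymptotically a regression estimator, whether or not any model holds. We give a short, self-contained proof. When the regression is weighted by the secant slopes of the weight function, the two estimators agree exactly. The remainder in the theorem is therefore the product of a covariate imbalance and an error in a regression coefficient. The linearization of the two-step estimator follows by applying the same theorem repeatedly. The coefficients we obtain for it are those derived in the original appendix. An example shows that the different coefficients in the original statement of the two-step theorem are incorrect in general.
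\end{abstract}

\section{Introduction}

Calibration weighting is a standard way to reduce the selection bias of a voluntary sample. \citet{kkq2024} choose the weights by minimizing a generalized entropy under the calibration constraints. Their main result, Theorem 1, linearizes the resulting generalized entropy calibration (GEC) estimator without assuming an outcome model or a selection model. Double robustness and the variance estimator are derived from it. Their Theorem 2 treats a two-step estimator that uses the debiasing constraint of \citet{kkq2025}. For related two-step procedures, see \citet{kott2015} and \citet{leedy2026}.

Results of this kind are usually proved in one of two ways. The first goes through the Lagrange multiplier. One shows that the multiplier exists, finds its order, expands it, and substitutes the result into an expansion of the estimator \citep{deville1992}. \citet{kuchibhotla2018} obtains the first three steps for general smooth convex problems from a fixed point theorem. Mean value arguments for nonlinear calibration weights appear in \citet{kott2006} and \citet{kott2012}, which are the closest precedents for our proof that we know.

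The second way, taken by \citet{kkq2024}, adds a multiple of the calibration equation to the estimator so that its expected derivative vanishes, and then appeals to \citet{randles1982}. This is brief, but the remainder is left to the cited theorem, and the root-$n$ consistency that the theorem requires must be proved separately. Their two-step proof also borrows an argument of \citet{lesage2019} to identify the limit of the second multiplier.

In this paper, we run the regression with the mean value slopes themselves as weights. The change in the calibration weights is then exactly orthogonal to the residuals, so there is no Taylor remainder to bound and no need for an asymptotic expansion of the multiplier. The same slopes give the existence, consistency and rate of the multiplier in one inequality. The ingredients are classical. Subtracting a linear function of the calibration variables is the starting point of the original proof, regression weights with data-dependent scale factors go back to \citet{huang1978}, and confining a convex minimizer to a ball is standard \citep{hjort2011}. Our contribution is the exact way in which they are combined.

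Section 2 fixes the notation. Section 3 derives the identity and states the main theorem. Section 4 treats two-step calibration, and Section 5 shows why the original two-step statement needs a correction. Section 6 concludes, and the proofs are completed in the Appendix.

\section{Basic setup}

Let $S$ be a sample from the population $\{1,\ldots,N\}$, with membership indicators $\delta_i$. Unit $i$ has covariates $\bx_i\in\mathbb{R}^p$ and a study variable $y_i$, and the target is $Y=\sum_{i=1}^N y_i$. Let $n$ be the sample size, or its expectation if the size is random. Limits are taken as $n,N\to\infty$ with $p$ fixed. The array $(\delta_i,\bx_i,y_i)$ may have any joint distribution, so fixed populations and dependent sampling are included.

For weights $w=(w_i)$ and a scalar, vector or matrix variable $v=(v_i)$, write
\[
D_w(v)=\frac1N\Big(\sum_{i\in S}w_iv_i-\sum_{i=1}^N v_i\Big)
\]
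for the error in estimating the population mean of $v$. It is linear in $v$.

Let $G$ be strictly convex on an interval, with derivative $g$ in the interior. The GEC weights $\hat\omega_i$ solve
\begin{equation}
\min_{\omega}\ \sum_{i\in S}G(\omega_i)\quad\text{subject to}\quad D_\omega(\bx)=\bm 0,
\label{primal}
\end{equation}
and $\widehat Y_{\rm GEC}=\sum_{i\in S}\hat\omega_iy_i$. We assume that $f=g^{-1}$ is continuously differentiable. The convex conjugate $\rho(\nu)=\nu f(\nu)-G\{f(\nu)\}$ then has derivatives $\rho^{(1)}=f$ and $\rho^{(2)}=f'$. The entropy may depend on $N$.

Put $\omega_i(\blambda)=f(\bx_i^\top\blambda)$. If $\hat{\blambda}$ satisfies the calibration equation
\begin{equation}
D_{\omega(\hat{\blambda})}(\bx)=\bm 0,
\label{cal}
\end{equation}
then $\hat\omega=\omega(\hat{\blambda})$ is the unique solution of \eqref{primal}. Indeed, for any other feasible $\omega$, strict convexity gives
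\[
\sum_{i\in S}\{G(\omega_i)-G(\hat\omega_i)\}>\sum_{i\in S}g(\hat\omega_i)(\omega_i-\hat\omega_i)=\hat{\blambda}^\top\sum_{i\in S}(\omega_i-\hat\omega_i)\bx_i=0 .
\]

\section{Generalized entropy calibration}

Fix a vector $\blambda^*$ and put $\omega^*=\omega(\blambda^*)$. The \emph{secant slope} of unit $i$ is
\[
\tilde q_i(\blambda)=\int_0^1 f'\big[\bx_i^\top\{\blambda^*+t(\blambda-\blambda^*)\}\big]\,dt ,
\]
so that
\begin{equation}
\omega_i(\blambda)-\omega_i^*=\tilde q_i(\blambda)\,\bx_i^\top(\blambda-\blambda^*).
\label{secant}
\end{equation}
Suppose that $\hat{\blambda}$ solves \eqref{cal}, and let $\tilde{\bgamma}$ solve the normal equations
\begin{equation}
\sum_{i\in S}\tilde q_i(\hat{\blambda})\,\bx_i\,(y_i-\bx_i^\top\tilde{\bgamma})=\bm 0 .
\label{normal}
\end{equation}
Multiplying \eqref{normal} by $(\hat{\blambda}-\blambda^*)^\top$ and using \eqref{secant} gives $\sum_{i\in S}(\hat\omega_i-\omega_i^*)(y_i-\bx_i^\top\tilde{\bgamma})=0$. By calibration and then by this orthogonality,
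\begin{equation}
D_{\hat\omega}(y)=D_{\hat\omega}(y-\bx^\top\tilde{\bgamma})=D_{\omega^*}(y-\bx^\top\tilde{\bgamma}).
\label{identity}
\end{equation}
In terms of totals, \eqref{identity} is the exact identity
\[
\widehat Y_{\rm GEC}=\sum_{i=1}^N\big\{\bx_i^\top\tilde{\bgamma}+\delta_i\omega_i^*(y_i-\bx_i^\top\tilde{\bgamma})\big\}.
\]

The main theorem is this identity with $\tilde{\bgamma}$ replaced by its limit. \citet{kkq2024} do not list their regularity conditions, so we state ours. Let $r_n$ be some sequence with $r_n\to0$ and $n^{1/2}r_n\to\infty$, and let $B(\bm\theta)$ be the closed ball of radius $r_n$ about $\bm\theta$. Whenever a function is assumed to converge uniformly on a ball, it is understood to be defined there with probability tending to one, and its limit is nonrandom.

\begin{description}
\item[(C1)] $D_{\omega^*}(\bx)=O_p(n^{-1/2})$.
\item[(C2)] Uniformly over $\blambda\in B(\blambda^*)$,
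\[
M(\blambda):=\frac1N\sum_{i\in S}f'(\bx_i^\top\blambda)\,\bx_i\,(\bx_i^\top,\ y_i)\ \to_p\ (H,\ \bb),
\]
where $H$ is positive definite.
\end{description}

\begin{theorem}\label{thm1}
Assume {\rm (C1)} and {\rm (C2)}. With probability tending to one, \eqref{cal} has a unique solution $\hat{\blambda}$. It satisfies $\hat{\blambda}=\blambda^*+O_p(n^{-1/2})$ and, with $\hat q_i=\rho^{(2)}(\bx_i^\top\hat{\blambda})$,
\[
\hat{\bgamma}:=\Big(\sum_{i\in S}\hat q_i\bx_i\bx_i^\top\Big)^{-1}\sum_{i\in S}\hat q_i\bx_iy_i\ \to_p\ \bgamma^*:=H^{-1}\bb .
\]
Moreover,
\begin{equation}
\widehat Y_{\rm GEC}=\sum_{i=1}^N\big\{\bx_i^\top\bgamma^*+\delta_i\,\rho^{(1)}(\bx_i^\top\blambda^*)(y_i-\bx_i^\top\bgamma^*)\big\}+o_p(n^{-1/2}N).
\label{main}
\end{equation}
\end{theorem}

Since $\blambda^*$ and $\bgamma^*$ are the probability limits of $\hat{\blambda}$ and $\hat{\bgamma}$, \eqref{main} is precisely the conclusion of Theorem 1 of \citet{kkq2024}. We use no outcome model, selection model, ignorability or independence, and no derivative of $\rho$ beyond those in the statement.

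Condition (C2) is a local law of large numbers for the matrices that define $\hat{\bgamma}$. Given (C2), condition (C1) is necessary as well as sufficient for the root-$n$ consistency of $\hat{\blambda}$, by \eqref{gradient} below. It therefore asks for nothing beyond what an appeal to Randles' theorem presupposes. The next two remarks, verified in the Appendix, relate the conditions to the usual asymptotic frameworks.

\begin{remark}\label{rem1}
Let $(\delta_i,\bx_i,y_i)$ be independent copies of one random vector, and let $G$ be fixed. Suppose that $(\delta_i\omega_i^*-1)\bx_i$ has finite variance, that $E\{\delta_if'(\bx_i^\top\blambda^*)\bx_i\bx_i^\top\}$ is positive definite, and that $\delta_if'(\bx_i^\top\blambda)\bx_i(\bx_i^\top,y_i)$ is dominated by an integrable variable on a fixed neighborhood of $\blambda^*$. Then {\rm (C1)} and {\rm (C2)} hold if $E\{(\delta_i\omega_i^*-1)\bx_i\}=\bm0$. They also hold if $\blambda^*$ is instead defined as the probability limit of $\hat{\blambda}$, as in the original statement.
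\end{remark}

\begin{remark}\label{rem2}
For an arbitrary sampling mechanism, possibly with $n/N\to0$, let $f'=c_Nk$, where $c_N=O(N/n)$ and $k$ is a fixed continuous function on an open interval. Suppose that the values $\bx_i^\top\blambda^*$, $i\in S$, lie in a fixed compact subset of that interval and that $n^{-1}\sum_{i\in S}(\|\bx_i\|^4+y_i^2)=O_p(1)$. Then {\rm (C2)} need only be checked at the single point $\blambda^*$.
\end{remark}

\section{Two-step calibration}

Let $\bx_{1i}$ and $\bx_{2i}$ be subvectors of $\bx_i$, and consider the propensity score (PS) model
\begin{equation}
P(\delta_i=1\mid\bx_i)=\pi(\bx_{1i}^\top\bphi_0)=:1/d_i .
\label{ps}
\end{equation}
Take entropies $G_1$ and $G_2$, with $g_k$ and $f_k$ as in Section 2, such that $f_1=1/\pi$ and $g_2$ is continuously differentiable. Define
\[
\bz_i(\bphi)=\big(\bx_{2i}^\top,\ g_2\{f_1(\bx_{1i}^\top\bphi)\}\big)^\top,\qquad \bz_i=\bz_i(\bphi_0),\qquad \dot{\bz}_i(\bphi)=\partial\bz_i(\bphi)/\partial\bphi^\top .
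\]
The two-step procedure of \citet{kkq2024} is the following.
\begin{description}
\item[Step 1.] Solve \eqref{primal} with entropy $G_1$ and covariates $\bx_{1i}$, obtaining $\hat\omega_{1i}=f_1(\bx_{1i}^\top\hat{\bphi})$.
\item[Step 2.] Solve \eqref{primal} with entropy $G_2$ and covariates $\hat{\bz}_i=\bz_i(\hat{\bphi})$, obtaining $\hat\omega_{2i}=f_2(\hat{\bz}_i^\top\hat{\blambda})$.
\end{description}
The estimator is $\widehat Y_{\rm GEC2}=\sum_{i\in S}\hat\omega_{2i}y_i$. With $\blambda_0=(\bm0^\top,1)^\top$, we have
\begin{equation}
f_2(\hat{\bz}_i^\top\blambda_0)=\hat\omega_{1i},\qquad f_1(\bx_{1i}^\top\bphi_0)=d_i .
\label{base}
\end{equation}
Theorem \ref{thm1} allows covariates and study variables that depend on the whole sample. By \eqref{base}, it can thus replace $\hat\omega_2$ by $\hat\omega_1$, and then $\hat\omega_1$ by $d$. The conditions needed are these.

\begin{description}
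\item[(C3)] $D_d(\bx_1)$ and $D_d(\bz)$ are $O_p(n^{-1/2})$, and $D_d\{\dot{\bz}(\bphi)\}\to_p\bm0$ uniformly over $\bphi\in B(\bphi_0)$.
\item[(C4)] Uniformly over $\bphi,\bpsi\in B(\bphi_0)$ and $\blambda\in B(\blambda_0)$,
\begin{align*}
\frac1N\sum_{i\in S}f_1'(\bx_{1i}^\top\bphi)\,\bx_{1i}\,\big(\bx_{1i}^\top,\ \bz_i(\bpsi)^\top,\ y_i\big)&\ \to_p\ (H_1,\ K,\ \bb_1),\\
\frac1N\sum_{i\in S}f_2'\{\bz_i(\bpsi)^\top\blambda\}\,\bz_i(\bpsi)\,\big(\bz_i(\bpsi)^\top,\ y_i\big)&\ \to_p\ (H_2,\ \bb_2),
\end{align*}
where $H_1$ and $H_2$ are positive definite.
\end{description}
The PS model enters through (C3): under \eqref{ps}, its three quantities are Horvitz--Thompson errors and have mean zero. For independent and identically distributed data, the Appendix derives (C3) and (C4) from \eqref{ps} and moment conditions like those of Remark \ref{rem1}.

\begin{theorem}\label{thm2}
Under \eqref{ps}, {\rm (C3)} and {\rm (C4)}, both steps have unique solutions with probability tending to one, and
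\begin{equation}
\widehat Y_{\rm GEC2}=\sum_{i=1}^N\big\{\bx_{1i}^\top\bgamma_1^*+\bz_i^\top\bgamma_2^*+\delta_id_i\,(y_i-\bx_{1i}^\top\bgamma_1^*-\bz_i^\top\bgamma_2^*)\big\}+o_p(n^{-1/2}N),
\label{main2}
\end{equation}
where $\bgamma_2^*=H_2^{-1}\bb_2$ and $\bgamma_1^*=H_1^{-1}(\bb_1-K\bgamma_2^*)$. These vectors are the probability limits of the solution of
\begin{equation}
\sum_{i\in S}\hat q_{2i}\,\hat{\bz}_i\,(y_i-\hat{\bz}_i^\top\bgamma_2)=\bm0,\qquad
\sum_{i\in S}\hat q_{1i}\,\bx_{1i}\,(y_i-\hat{\bz}_i^\top\bgamma_2-\bx_{1i}^\top\bgamma_1)=\bm0,
\label{triangular}
\end{equation}
with $\hat q_{1i}=f_1'(\bx_{1i}^\top\hat{\bphi})$ and $\hat q_{2i}=f_2'(\hat{\bz}_i^\top\hat{\blambda})$.
\end{theorem}

\begin{remark}\label{rem3}
Equations \eqref{triangular} describe two successive regressions, and they give the coefficients reached in the appendix of \citet{kkq2024}. The statement of their Theorem 2 instead takes $(\bgamma_1,\bgamma_2)$ from one joint regression of $y_i$ on $(\bx_{1i},\hat{\bz}_i)$ with weights $\hat q_{2i}$. With that choice \eqref{main2} can fail, as we show next.
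\end{remark}

\section{A counterexample}

Let $(\delta_i,t_i)$ be independent, with $t_i$ uniform on $\{0,1,2\}$ and $P(\delta_i=1\mid t_i)=1/d_i$, where $d_i=1+2^{t_i}$. Take
\[
y_i=x_{1i}=t_i,\qquad x_{2i}=1,\qquad f_1(\nu)=1+e^{\nu},\qquad G_2(\omega)=\omega^2/2 .
\]
The logistic PS model holds with $\phi_0=\log2$, and $\bz_i=(1,d_i)^\top$. All variables are bounded, and $1,t,2^t$ are linearly independent on $\{0,1,2\}$. Hence (C3) and (C4) hold, with $n$ proportional to $N$.

Because $y_i=x_{1i}$, the joint regression of Remark \ref{rem3} has the unique solution $\gamma_1=1$, $\bgamma_2=\bm0$ with probability tending to one. With these coefficients, \eqref{main2} would say that $\widehat Y_{\rm GEC2}-Y=o_p(N^{1/2})$.

In fact, since $d_i$ takes the values $2,3,5$,
\[
H_2=\frac13\begin{pmatrix}31/30&3\\3&10\end{pmatrix},\qquad
\bb_2=\frac13\begin{pmatrix}11/15\\3\end{pmatrix},\qquad
\bgamma_2^*=\begin{pmatrix}-5/4\\27/40\end{pmatrix}.
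\]
The residual $e_i=y_i-t_i\gamma_1^*-\bz_i^\top\bgamma_2^*$ therefore equals $-1/10$ when $t_i=0$. Theorem \ref{thm2} and the central limit theorem give
\[
N^{-1/2}(\widehat Y_{\rm GEC2}-Y)\to_d \mathcal N(0,\sigma^2),\qquad \sigma^2=E\{(d_i-1)e_i^2\}\ge 1/300 ,
\]
so the joint regression version is false. The reason is that Step 2 does not preserve the balance on $x_1$ achieved in Step 1.

Adding an intercept to $x_{1i}$ does not change the conclusion. Every solution of the joint regression still has zero residuals, while $e_i$ contains the term $-(27/40)2^{t_i}$, which no affine function of $t_i$ can cancel.

\section{Concluding remark}

A GEC estimator is exactly a regression estimator weighted by secant slopes, and its linearization amounts to the convergence of that regression coefficient. Because the argument does not use the dependence structure of the data, it can be repeated for each calibration step, starting from the last.

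This order matters for variance estimation under the PS model, where the residuals should come from \eqref{triangular}. In Section 5, a variance estimator built from the joint regression residuals equals zero, although the asymptotic variance is positive. We have not treated a growing number of covariates. Identity \eqref{identity} holds in any dimension, but the convergence of $\tilde{\bgamma}$ would then need a quantitative bound.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Theorem \ref{thm1}}

The matrix
\[
\big(\tilde H(\blambda),\ \tilde{\bb}(\blambda)\big):=\frac1N\sum_{i\in S}\tilde q_i(\blambda)\,\bx_i\,(\bx_i^\top,\ y_i)
\]
is the average of $M$ over the segment from $\blambda^*$ to $\blambda$. By (C2), it converges in probability to $(H,\bb)$ uniformly on $B(\blambda^*)$. Let $2c$ be the smallest eigenvalue of $H$. We work on the event, of probability tending to one, that all eigenvalues of $\tilde H(\blambda)$ are at least $c$ throughout this ball.

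Let $\hat{\blambda}$ minimize $F(\blambda)=N^{-1}\{\sum_{i\in S}\rho(\bx_i^\top\blambda)-\sum_{i=1}^N\bx_i^\top\blambda\}$ over the compact set $B(\blambda^*)$, and put $\bh=\hat{\blambda}-\blambda^*$. By \eqref{secant},
\begin{equation}
\nabla F(\blambda)=D_{\omega(\blambda)}(\bx)=D_{\omega^*}(\bx)+\tilde H(\blambda)(\blambda-\blambda^*).
\label{gradient}
\end{equation}
Moving from $\hat{\blambda}$ toward $\blambda^*$ cannot decrease $F$, so
\[
0\ \ge\ \bh^\top\nabla F(\hat{\blambda})\ \ge\ c\|\bh\|^2-\|\bh\|\,\|D_{\omega^*}(\bx)\| .
\]
Thus $\|\bh\|\le\|D_{\omega^*}(\bx)\|/c=O_p(n^{-1/2})=o_p(r_n)$. With probability tending to one, $\hat{\blambda}$ is therefore an interior point and solves \eqref{cal}. It is the only solution, because the weights are unique by Section 2, $\bx_i^\top\hat{\blambda}=g(\hat\omega_i)$, and the sampled $\bx_i$ span $\mathbb{R}^p$ when $\tilde H$ is nonsingular.

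Since $\hat{\blambda}\in B(\blambda^*)$, both $\hat{\bgamma}$ and $\tilde{\bgamma}=\tilde H(\hat{\blambda})^{-1}\tilde{\bb}(\hat{\blambda})$ converge in probability to $\bgamma^*=H^{-1}\bb$. By \eqref{identity} and (C1),
\begin{equation}
D_{\hat\omega}(y)-D_{\omega^*}(y-\bx^\top\bgamma^*)=D_{\omega^*}(\bx)^\top(\bgamma^*-\tilde{\bgamma})=o_p(n^{-1/2}).
\label{short}
\end{equation}
Multiplying by $N$ gives \eqref{main}. \qed

\subsection*{Proof of Theorem \ref{thm2}}

Theorem \ref{thm1}, applied to Step 1, gives the existence and uniqueness of $\hat{\bphi}$ and the rate $\hat{\bphi}-\bphi_0=O_p(n^{-1/2})$. Hence $\hat{\bphi}\in B(\bphi_0)$ with probability tending to one, and we may take $\bpsi=\hat{\bphi}$ in (C4). Also, by (C3),
\begin{equation}
D_d(\hat{\bz})-D_d(\bz)=\Big(\int_0^1D_d\big[\dot{\bz}\{\bphi_0+t(\hat{\bphi}-\bphi_0)\}\big]\,dt\Big)(\hat{\bphi}-\bphi_0)=o_p(n^{-1/2}).
\label{swap}
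\end{equation}

The first line of (C4) is (C2) for Step 1, with any fixed linear combination of $y$ and the coordinates of $\hat{\bz}$ as the study variable. Applying \eqref{short} to each coordinate of $\hat{\bz}$, and then using \eqref{swap} and (C3), we get
\[
D_{\hat\omega_1}(\hat{\bz})=D_d(\hat{\bz})-K^\top H_1^{-1}D_d(\bx_1)+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
By \eqref{base}, this is (C1) for Step 2 at $\blambda^*=\blambda_0$, and the second line of (C4) is (C2) for that step. So Theorem \ref{thm1} applies to Step 2, whose multiplier exists, is unique and lies in $B(\blambda_0)$ with probability tending to one. Using \eqref{short} for Step 2, then \eqref{short} for Step 1, and finally \eqref{swap},
\begin{align*}
D_{\hat\omega_2}(y)&=D_{\hat\omega_1}(y-\hat{\bz}^\top\bgamma_2^*)+o_p(n^{-1/2})\\
&=D_d(y-\hat{\bz}^\top\bgamma_2^*-\bx_1^\top\bgamma_1^*)+o_p(n^{-1/2})\\
&=D_d(y-\bz^\top\bgamma_2^*-\bx_1^\top\bgamma_1^*)+o_p(n^{-1/2}).
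\end{align*}
Multiplying by $N$ gives \eqref{main2}. The statement about \eqref{triangular} follows by evaluating (C4) at $\bphi=\bpsi=\hat{\bphi}$ and $\blambda=\hat{\blambda}$. \qed

\subsection*{Verification of the regularity conditions}

We use a standard observation; compare \citet[Lemma 4.3]{newey1994}. Let $W_i$ be independent and identically distributed. Let $a(W_i,\bm\theta)$ be continuous in $\bm\theta$ and dominated by an integrable variable on a neighborhood of $\bm\theta^*$. For every sequence $r_n\to0$, dominated convergence gives
\[
E\sup_{\bm\theta\in B(\bm\theta^*)}\|a(W_1,\bm\theta)-a(W_1,\bm\theta^*)\|\to0 .
\]
Markov's inequality and the law of large numbers at $\bm\theta^*$ then yield
\begin{equation}
\frac1N\sum_{i=1}^Na(W_i,\bm\theta)\to_pE\,a(W_1,\bm\theta^*)\quad\text{uniformly on }B(\bm\theta^*).
\label{lln}
\end{equation}

\emph{Remark \ref{rem1}.} By \eqref{lln}, the convergence in (C2) holds for every $r_n\to0$. If $(\delta_i\omega_i^*-1)\bx_i$ has mean zero, Chebyshev's inequality gives (C1). Suppose instead that a solution $\hat{\blambda}$ of \eqref{cal} converges in probability to $\blambda^*$. Let $r_n\to0$ so slowly that $\hat{\blambda}\in B(\blambda^*)$ with probability tending to one. Then \eqref{gradient} gives $D_{\omega^*}(\bx)=-\tilde H(\hat{\blambda})(\hat{\blambda}-\blambda^*)=o_p(1)$, so the mean is zero by the law of large numbers.

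\emph{Remark \ref{rem2}.} Take $r_n=n^{-1/3}$. The moment bound gives $\max_{i\in S}\|\bx_i\|=O_p(n^{1/4})$, so $\bx_i^\top(\blambda-\blambda^*)=o_p(1)$ uniformly over $i\in S$ and $\blambda\in B(\blambda^*)$. Since $k$ is uniformly continuous on compact sets and $|S|=O_p(n)$,
\[
\sup_{\blambda\in B(\blambda^*)}\|M(\blambda)-M(\blambda^*)\|\le o_p(1)\,\frac1n\sum_{i\in S}\|\bx_i\|(\|\bx_i\|+|y_i|)=o_p(1).
\]

\emph{Conditions (C3) and (C4).} Let the data be independent and identically distributed, let the entropies be fixed, and let \eqref{ps} hold. Suppose that $(\delta_id_i-1)\bx_{1i}$ and $(\delta_id_i-1)\bz_i$ have finite variances. Suppose also that $(\delta_id_i-1)\dot{\bz}_i(\bphi)$, and $\delta_i$ times each summand in (C4), are dominated by an integrable variable for $(\bphi,\bpsi,\blambda)$ near $(\bphi_0,\bphi_0,\blambda_0)$. Since $E(\delta_id_i-1\mid\bx_i)=0$, Chebyshev's inequality and \eqref{lln} give (C3). Condition (C4) follows from \eqref{lln}, provided the resulting expectations $H_1$ and $H_2$ are positive definite.

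\end{document}
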